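\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Projection in\\ Stochastic Proximal AUC Maximization}
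\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm SPAUC of Lei and Ying minimizes the square-loss surrogate of the AUC at the rate $\widetilde O(T^{-1/2})$ under a general convex penalty or constraint. We determine how far step sizes and averaging can improve this rate, in fixed dimension and in the worst case over data distributions. The answer depends on the modulus of convexity of the constraint set. Up to logarithmic factors, the best rate is $T^{-2/3}$ on the Euclidean ball, $T^{-q/(2q-1)}$ on the $\ell_q$-ball for $2\le q<\infty$, and $T^{-1/2}$ on the $\ell_1$-ball or with an $\ell_1$ penalty. In the plane we find the rate for every convex body, and it is never better than $T^{-2/3}$. The lower bounds hold with high probability, for adaptive step sizes chosen with knowledge of the distribution, and for every convex combination of the iterates. In the hard constrained problems the unconstrained minimizer is feasible, and deleting the projection restores the rate $\widetilde O(1/T)$. The results for constraints also hold for projected SGD on least-squares regression.
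\end{abstract}

\section{Introduction}

The area under the ROC curve (AUC) is a standard measure of a scoring function when the classes are imbalanced. Let $\rho$ be a distribution of examples $z=(x,y)\in\R^d\times\{\pm1\}$, and put $p=\Pr(y=1)$ and $\bar p=p(1-p)$. A linear scorer is commonly trained by solving
\begin{equation}\label{obj}
\min_{\bw\in\R^d}\ \phi(\bw):=f(\bw)+\Omega(\bw),\qquad
f(\bw)=\bar p\,\E\big[(1-\bw^\top(x-x'))^2\mid y=1,\,y'=-1\big].
\end{equation}
Here the two examples are independent, and $\Omega$ is a convex penalty or the indicator of a convex set.

\citet{LY} introduced SPAUC, a stochastic proximal gradient method for \eqref{obj} with $O(d)$ memory. They proved the rate $\widetilde O(T^{-1/2})$ after $T$ examples. They also proved the rate $\widetilde O(1/T)$ when $\phi$ has quadratic growth, with a constant that diverges as the growth parameter $\sigma_\phi$ tends to zero. A feature of their analysis is that the iterates need not be projected onto a bounded set.

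The rate $T^{-1/2}$ is optimal for general stochastic convex optimization \citep{Agarwal}. This does not show that it is the limit of SPAUC, because $f$ is quadratic and the gradient noise is small in the directions where $f$ is flat. We therefore ask for the best rate that any tuning of SPAUC can guarantee over all distributions. The answer is often neither $T^{-1/2}$ nor $1/T$.

\subsection{Related Work}

Three lines of work are relevant.

The first concerns one-pass AUC maximization. \citet{Gao} maintain covariance matrices in $O(d^2)$ memory. The linear-memory methods of \citet{YWL} and \citet{Liu} project onto an $\ell_2$-ball and an $\ell_1$-ball, respectively. The fast rates of \citet{Liu}, \citet{Natole} and \citet{LY} all depend on a growth or strong convexity parameter.

The second concerns least squares without strong convexity. In the unconstrained case, averaged SGD attains $O(1/T)$ \citep{BM}, and geometrically decaying steps nearly attain the optimal variance with the last iterate \citep{Ge}. On a bounded convex set, the online Newton method attains $\widetilde O(d/T)$ with $O(d^2)$ memory \citep{HAK}. The closest work is that of \citet{FB}. They prove an $O(1/T)$ rate for dual averaging in the Mahalanobis distance, and observe that averaged projected SGD with a constant step does not converge. Their general bound on constrained function values is $O(T^{-1/2})$, and they leave faster non-asymptotic bounds open even for the Euclidean ball. \citet{CC} give a regression problem on which the last iterate of projected SGD has error $\Omega(T^{-1/2})$ for every constant step. \citet{DR} show that projected SGD can fail to identify active constraints. On the other hand, with averaging it is asymptotically optimal under nondegeneracy and growth conditions \citep{DDJ}. None of these negative results limits the rate under general step sizes and averaging.

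The third exploits curvature of the feasible set in online learning \citep{Huang,TI}. The resulting fast rates require the average gradient, or the gradient at the optimum, to be bounded away from zero. We make no such assumption, and the gradient vanishes at the optimum of our hard constrained problems.

\subsection{Main Contributions}

Table~\ref{tab} summarizes the rates. Our contributions are the following.
\begin{itemize}
\item For every convex body $K$ we prove an upper bound in terms of its modulus of convexity. It is polynomially better than $T^{-1/2}$ on every $\ell_q$-ball with $1<q<\infty$.
\item We prove a lower bound for all adaptive step sizes and all averaging schemes. It matches the upper bound for all planar bodies and for $\ell_q$-balls in every dimension $d\ge2$. It shows that projecting onto a set which contains the solution can cost a polynomial factor.
\item For a fixed $\ell_1$ penalty we prove the lower bound $\Omega(T^{-1/2})$ in dimension three. Thus the general rate of \citet{LY} is the best possible for their algorithm, up to logarithms.
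\end{itemize}

\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
constraint or penalty & upper bound & lower bound, any tuning\\\hline
$\ell_q$-ball, $1<q\le2$ & $T^{-2/3}\log^3T$ & $T^{-2/3}\log^{-2}T$\\
$\ell_q$-ball, $2<q<\infty$ & $T^{-q/(2q-1)}\log^3T$ & $T^{-q/(2q-1)}$\\
$\ell_1$-ball, $\ell_\infty$-ball, $\ell_1$ penalty & $\widetilde O(T^{-1/2})$ \citep{LY} & $T^{-1/2}$\\\hline
\end{tabular}
\caption{Worst-case excess risk of SPAUC in fixed dimension. The bound of \citet{LY} that is uniform over distributions is $\widetilde O(T^{-1/2})$ in every row.}\label{tab}
\end{table}

We use several earlier ideas. Comparing a noisy recursion with a noiseless one is the approach of \citet{FB}. Our comparison (Lemma~\ref{lem:stab}) is a discrete version, with a gradient term, of the equicontinuity of sweeping processes on uniformly convex sets \citep{KP,Vlad}. Comparing each stage of a halving schedule with the preceding stage appears in \citet{JNN} and \citet{FKT}. The lower bounds exploit a noise-induced drift, a phenomenon studied for smooth models by \citet{Blanc}, and control it by an exponential supermartingale in the manner of \citet{Hajek}.

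\medskip\noindent{\bf Organization of the paper.} Section~\ref{sec:alg} describes the algorithm and the modulus. Section~\ref{sec:main} states the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:conc} lists what remains open.

\section{The Algorithm and the Modulus}\label{sec:alg}

Fix $d\ge2$ and $p\in(0,1)$, and write $\|\cdot\|$ for the Euclidean norm. Let $\mathcal P$ be the class of distributions with $\Pr(y=1)=p$ and $\|x\|\le1$ almost surely. Let $z_0,z_1,\dots$ be i.i.d.\ from $\rho\in\mathcal P$. Among $z_0,\dots,z_{t-1}$, let $p_t$ be the fraction of positive examples, and let $u_t$ and $v_t$ be the means of the positive and the negative inputs. An empty mean is $0$. With $\Delta_t=u_t-v_t$, define
\[
\hat F_t(\bw;z)=(1-p_t)(\bw^\top(x-u_t))^2\I_{[y=1]}+p_t(\bw^\top(x-v_t))^2\I_{[y=-1]}+p_t(1-p_t)(1-\bw^\top\Delta_t)^2 .
\]
This function is nonnegative and convex, and its gradient is $10$-Lipschitz. SPAUC starts at $\bw_1=0$ and sets
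\begin{equation}\label{spauc}
\bw_{t+1}=\arg\min_{\bw}\Big\{\eta_t\Omega(\bw)+\tfrac12\|\bw-\bw_t+\eta_t\bg_t\|^2\Big\},\qquad \bg_t=\nabla\hat F_t(\bw_t;z_t).
\end{equation}

By a \emph{convex body} we mean a compact convex set $K$ with $0$ in its interior. \emph{SPAUC on $K$} is the iteration $\bw_{t+1}=\Pi_K(\bw_t-\eta_t\bg_t)$, where $\Pi_K$ is the Euclidean projection. It coincides with \eqref{spauc} for the Lipschitz penalty $\Omega=\lambda\,\mathrm{dist}(\cdot,K)$ once $\lambda$ bounds the gradients on $K$. It is therefore covered by the analysis of \citet{LY}.

Let $\F_t$ be generated by $z_0,\dots,z_t$ and any randomness independent of the data. We write $\E_t$ and $\Pr_t$ for conditioning on $\F_{t-1}$. A step-size rule is \emph{admissible} if $\eta_t$ is $\F_{t-1}$-measurable and $0\le\eta_t\le1/32$. The cap is the one imposed by \citet{LY}. The rule may depend on $\rho$ and $T$, and it need not be monotone.

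Let $N_K(\ba)=\{\bn:\bn^\top(\ba-\bw)\ge0\text{ for all }\bw\in K\}$ be the normal cone. The following inverse modulus of convexity measures how far $K$ extends within depth $r$ of a supporting hyperplane:
\[
\Lambda_K(r)=\max\big\{\|\ba-\bb\|:\ \ba,\bb\in K,\ \nu\in N_K(\ba),\ \|\nu\|=1,\ \nu^\top(\ba-\bb)\le r\big\}.
\]
We define $\eps_T(K)$ as the solution $\eps>0$ of
\begin{equation}\label{fix}
\Lambda_K(\sqrt\eps)=\eps\sqrt T .
\end{equation}

\begin{proposition}\label{prop:mod}
The function $\Lambda_K(r)$ is nondecreasing, $\Lambda_K(r)/r$ is nonincreasing, and \eqref{fix} has a unique solution. If $K$ lies between the centered balls of radii $\varrho$ and $R$, then $\Lambda_K(r)\ge\sqrt{2\varrho r}$ for $r\le2\varrho$, and for large $T$,
\[
(2\varrho/T)^{2/3}\le\eps_T(K)\le 2R/\sqrt T .
\]
\end{proposition}
\begin{proof}
The first claim is clear, and the second follows by moving $\bb$ toward $\ba$. Hence $\Lambda_K$ is continuous on $(0,\infty)$, and $\Lambda_K(r)/r^2$ decreases strictly from $\infty$ to $0$. The largest centered ball in $K$ has some radius $\varrho'\ge\varrho$ and touches $\partial K$ at a point $\ba$ with normal $\ba/\varrho'$. A point of its boundary sphere at depth $r$ has distance $\sqrt{2\varrho'r}$ from $\ba$. The last display follows from this bound, from $\Lambda_K\le2R$, and from \eqref{fix}.
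\end{proof}

\noindent{\bf Schedule.} Put $\ell=\log T$. For $1/T\le\eps<\ell^{-3}$, the \emph{halving schedule at level $\eps$} is defined as follows. Let $\eta^{(j)}=2^{1-j}\ell^{-3}$, and let $J$ be the least index with $\eta^{(J)}\le\eps$. For $j=1,\dots,J$, take $n=\lfloor T/J\rfloor$ steps of size $\eta^{(j)}$. Output the average $\bar\bw$ of the $n$ iterates at which the gradients of stage $J$ are evaluated.

\section{Main Convergence Results}\label{sec:main}

Throughout, $T$ is at least some $T_0$. The threshold $T_0$ and the positive constants $c,C$ may depend on $d$, $p$ and, where present, $K$, $R$ and $\lambda$. They do not depend on $T$, on the step sizes, or otherwise on $\rho$.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:up}
Let $K$ be a convex body and $\rho\in\mathcal P$. With probability at least $1-1/T$, SPAUC on $K$ with the halving schedule at level $\eps_T(K)$ satisfies
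\[
f(\bar\bw)-\min_Kf\le C\,\eps_T(K)\log^3T .
\]
\end{theorem}

The same proof covers the algorithm without projection, which serves as our benchmark.

\begin{proposition}\label{prop:free}
Let $\Omega=0$ and $\rho\in\mathcal P$, and suppose that $f$ has a minimizer of norm at most $R$. With probability at least $1-1/T$, the halving schedule at level $1/T$ gives $f(\bar\bw)-\min f\le CT^{-1}\log^4T$.
\end{proposition}

\subsection{Lower Bounds}

\begin{assumption}[Invariant plane]\label{ass}
There is a two-dimensional subspace $E$ such that the orthogonal projection onto $E$ maps $K$ into $K$, and $K\cap E$ contains the centered disc of radius $2$.
\end{assumption}

The first condition holds for every planar body, and for every body that is invariant under sign changes of the coordinates. The second only fixes the scale of $K$ relative to the data. Indeed, SPAUC is unchanged when $(K,x,\eta_t)$ is replaced by $(sK,x/s,s^2\eta_t)$.

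\begin{theorem}\label{thm:low}
Let the convex body $K$ satisfy Assumption~\ref{ass}, and let $\eps=\eps_T(K\cap E)$, computed within $E$. There is $\rho\in\mathcal P$ with four atoms such that $f$ attains its minimum over $\R^d$ in $K$ and the following holds. For every admissible step-size rule, with probability at least $1-1/T$, every $\bw$ in the convex hull of the iterates $\bw_1,\dots,\bw_{T+1}$ of SPAUC on $K$ satisfies
\[
f(\bw)-\min f\ \ge\ c\,\eps\Big(1+\frac{\log T}{T\eps^{3/2}}\Big)^{-2}\ \ge\ \frac{c\,\eps}{\log^2T}.
\]
\end{theorem}

Proposition~\ref{prop:free} applies to this distribution. The projection alone therefore costs a factor of at least $T^{1/3}$, up to logarithms.

The intuition behind \eqref{fix} is as follows. With step $\eta$, the iterates fluctuate by about $\sqrt\eta$ across a narrow valley of $f$. If the valley runs almost parallel to $\partial K$, repeated projections push them along it, by as much as $\Lambda_K(\sqrt\eta)$. To reach error $\eps$, the step must fall to about $\eps$. Travelling back then takes about $\Lambda_K(\sqrt\eps)^2/\eps^2$ steps.

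\begin{corollary}\label{cor}
Up to logarithmic factors, the best worst-case rate of SPAUC on $K$, over admissible step sizes and convex combinations of the iterates, is as follows.
\begin{enumerate}
\item For every planar body containing the centered disc of radius $2$, it is $\eps_T(K)$.
\item For an $\ell_q$-ball of radius at least $3$ in $\R^d$, it is $T^{-2/3}$ if $1<q\le2$, $T^{-q/(2q-1)}$ if $2\le q<\infty$, and $T^{-1/2}$ if $q\in\{1,\infty\}$.
\item Under Assumption~\ref{ass}, it is never better than $T^{-2/3}$.
\end{enumerate}
\end{corollary}

Soft thresholding produces the same drift.

\begin{theorem}\label{thm:l1}
There is $\lambda_0=\lambda_0(p)>0$ such that the following holds for $d=3$ and every fixed $\lambda\in(0,\lambda_0]$. Let $\Omega=\lambda\|\cdot\|_1$. There is $\rho\in\mathcal P$ with four atoms such that, for every admissible step-size rule, with probability at least $1-1/T$, every $\bw$ in the convex hull of $\bw_1,\dots,\bw_{T+1}$ satisfies
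\[
\phi(\bw)-\min\phi\ge c/\sqrt T .
\]
\end{theorem}

In this example $\phi(\bw)-\phi(\bb)\ge\sigma_\phi\|\bw-\bb\|^2$, where $\bb$ is the minimizer and $\sigma_\phi=cT^{-1/2}$. The error is thus of order at least $1/(\sigma_\phi T)$. In particular, no tuning removes $\sigma_\phi$ from the fast rate of \citet{LY}.

Our results for constraints do not rely on the special form of $\hat F_t$.

\begin{theorem}\label{thm:reg}
Theorems~\ref{thm:up} and~\ref{thm:low}, Proposition~\ref{prop:free} and Corollary~\ref{cor} also hold for least-squares regression. Here $\mathcal P$ consists of all distributions with $\|x\|\le1$ and $|y|\le1$, $f(\bw)=\E(y-\bw^\top x)^2$, and $\bg_t=2(\bw_t^\top x_t-y_t)x_t$.
\end{theorem}

In the hard regression problems the excess risk is half the squared Mahalanobis distance to the minimizer, and the noise covariance is at most a constant multiple of the Hessian. Dual averaging therefore has expected excess risk $O(1/T)$ on them \citep[Proposition~2]{FB}. This separates lazy projection from optimally tuned greedy projection by a polynomial factor.

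\section{Proofs}\label{sec:proof}

Section~\ref{sec:grad} bounds the gradient errors. Sections~\ref{sec:stab} and~\ref{sec:up} prove the upper bounds. Section~\ref{sec:conf} proves a confinement lemma, which Sections~\ref{sec:low} and~\ref{sec:l1} apply to constraints and to the $\ell_1$ penalty. We use $R$ for a bound on the norms of the iterates, so that $\|\bg_t\|\le C$. We also put
\[
\zeta_t=\min\{1,\sqrt{\ell/t}\},\qquad\text{so that}\qquad \sum_{t\le T}\zeta_t^2\le C\ell^2,\qquad\sum_{t\le T}\zeta_t^3\le C\ell .
\]

\subsection{Approximation of Stochastic Gradients}\label{sec:grad}

Let $\mu_\pm$ and $\Sigma_\pm$ be the class means and covariances, and let $\Delta=\mu_+-\mu_-$. The Hessian of $f$ is $H=2\bar p(\Sigma_++\Sigma_-+\Delta\Delta^\top)$, and $\|H\|\le2$. Let $\bq_1,\dots,\bq_d$ be an orthonormal basis with $H\bq_i=\sigma_i^2\bq_i$ and $\sigma_i\ge0$. We need a directional refinement of the approximation bounds of \citet{LY}.

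\begin{lemma}\label{lem:approx}
There are events $\G_1\supseteq\dots\supseteq\G_T$ with $\G_t\in\F_{t-1}$ and $\Pr(\G_T)\ge1-T^{-2}$ such that, on $\G_t$ and for all $i$,
\begin{gather}
|p_t-p|\le C\zeta_t,\qquad |\bq_i^\top(u_t-\mu_+)|+|\bq_i^\top(v_t-\mu_-)|\le C(\sigma_i\zeta_t+\zeta_t^2),\label{plug}\\
|\bq_i^\top(\E_t\bg_t-\nabla f(\bw_t))|\le C(\sigma_i\zeta_t+\zeta_t^2),\qquad \mathrm{Var}_t(\bq_i^\top\bg_t)\le C(\sigma_i^2+\zeta_t^4).\label{bias}
\end{gather}
If the negative inputs are $\pm\gamma\bmm$ with equal probability, for a unit vector $\bmm$, then we may also require $\|v_t\|\le C\gamma\zeta_t$.
\end{lemma}
\begin{proof}
We have $\bq_i^\top\Sigma_\pm\bq_i+(\bq_i^\top\Delta)^2\le C\sigma_i^2$. Apply Lemma~\ref{lem:freedman} and a union bound over $t$ and $i$ to the sums
\[
\sum_{k<t}(\I_{[y_k=1]}-p),\qquad\sum_{k<t}\bq_i^\top(x_k-\mu_\pm)\I_{[y_k=\pm1]},\qquad\sum_{k<t}\gamma^{-1}\bmm^\top x_k\I_{[y_k=-1]},
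\]
the last one only in the special case. With probability $1-T^{-2}$, the first and last are $O(\sqrt{t\ell}+\ell)$ and the middle ones are $O(\sigma_i\sqrt{t\ell}+\ell)$. Let $\G_t$ be the event that these bounds hold at all times up to $t$. For $t\ge C\ell$ each class then has at least $ct$ examples, and dividing by these counts gives \eqref{plug} and the bound on $v_t$. For $t<C\ell$ these claims are trivial, because $\zeta_t\ge c$.

Next,
\begin{align*}
\E_t\bg_t={}&2p(1-p_t)\big[\Sigma_++(u_t-\mu_+)(u_t-\mu_+)^\top\big]\bw_t\\
&+2(1-p)p_t\big[\Sigma_-+(v_t-\mu_-)(v_t-\mu_-)^\top\big]\bw_t-2p_t(1-p_t)(1-\Delta_t^\top\bw_t)\Delta_t .
\end{align*}
This equals $\nabla f(\bw_t)$ when $(p_t,u_t,v_t)=(p,\mu_+,\mu_-)$. The $\bq_i$-component of the difference is a sum of two kinds of terms. The first are bounded multiples of $\bq_i^\top(u_t-\mu_+)$ and $\bq_i^\top(v_t-\mu_-)$. The second are $O(\zeta_t)$ multiples of $\bq_i^\top\Sigma_\pm\bw_t$ and $\bq_i^\top\Delta$, which are $O(\sigma_i)$ by the Cauchy--Schwarz inequality. This gives the first part of \eqref{bias}. Finally, the last term of $\hat F_t$ does not depend on $z_t$, so the conditional variance is at most
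\[
C\,\E_t\big[(\bq_i^\top(x_t-u_t))^2\I_{[y_t=1]}+(\bq_i^\top(x_t-v_t))^2\I_{[y_t=-1]}\big]\le C(\sigma_i^2+\zeta_t^4).\qedhere
\]
\end{proof}

\subsection{Stability of the Iterates}\label{sec:stab}

Consider one stage of the halving schedule, with step $\eta$. In this subsection we number its iterates $\bw_1,\dots,\bw_{n+1}$. Put $\xi_t=\bg_t-\nabla f(\bw_t)$, and define the noiseless iterates and the filtered noise by
\[
\tilde\bw_1=\bw_1,\quad \tilde\bw_{t+1}=\Pi_K(\tilde\bw_t-\eta\nabla f(\tilde\bw_t));\qquad
Y_1=0,\quad Y_{t+1}=(I-\eta H)Y_t-\eta\xi_t .
\]

\begin{lemma}\label{lem:noise}
With probability at least $1-2T^{-2}$, the event $\G_T$ holds and $\max_t\|Y_t\|\le C\sqrt{\eta\ell}$ in every stage.
\end{lemma}
\begin{proof}
Fix the stage, $t$ and $i$. Then $\bq_i^\top Y_{t+1}=-\eta\sum_{k\le t}(1-\eta\sigma_i^2)^{t-k}\bq_i^\top\xi_k$. Split $\xi_k$ into its conditional mean and a martingale difference. Since $\zeta$ is nonincreasing, \eqref{bias} remains valid with the local index $k$.

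Multiply each martingale difference by the indicator of the corresponding good event, which changes nothing on $\G_T$. The weighted differences are bounded by $C\eta$. Their conditional variances sum to at most
\[
C\eta^2\sum_{k\le t}(1-\eta\sigma_i^2)^{2(t-k)}(\sigma_i^2+\zeta_k^4)\le C(\eta+\eta^2\ell)\le C\eta .
\]
By Lemma~\ref{lem:freedman} and a union bound, all these martingale sums are $O(\sqrt{\eta\ell}+\eta\ell)$ with probability $1-T^{-2}$.

For the conditional means, use $\sigma_i(1-\eta\sigma_i^2)^m\le(\eta(m+1))^{-1/2}$. Their contribution is at most
\[
C\sqrt{\eta\ell}\sum_{k=1}^t\frac1{\sqrt{k(t+1-k)}}+C\eta\ell^2\le C(\sqrt{\eta\ell}+\eta\ell^2).
\]
Since $\eta\le\ell^{-3}$, we have $\eta\ell^2\le\sqrt{\eta\ell}$.
\end{proof}

The next bound is deterministic, and it does not grow with the length of the stage.

\begin{lemma}\label{lem:stab}
If $\|Y_t\|\le r$ for all $t$, then $\|\bw_t-\tilde\bw_t\|\le\Lambda_K(r)+2r$ for all $t$.
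\end{lemma}
\begin{proof}
Let $D_t=\bw_t-\tilde\bw_t-Y_t$. We show by induction that $\|D_t\|\le\Lambda_K(r)+r$, starting from $D_1=0$. Let $\bn\in N_K(\bw_{t+1})$ and $\tilde\bn\in N_K(\tilde\bw_{t+1})$ be the vectors subtracted by the two projections. Then
\begin{equation}\label{Drec}
D_{t+1}+\bn-\tilde\bn=(I-\eta H)D_t .
\end{equation}
If $\|\bw_{t+1}-\tilde\bw_{t+1}\|\le\Lambda_K(r)$, the claim for $t+1$ is immediate. Otherwise the definition of $\Lambda_K$ gives
\[
\bn^\top(\bw_{t+1}-\tilde\bw_{t+1})\ge r\|\bn\|,\qquad\tilde\bn^\top(\tilde\bw_{t+1}-\bw_{t+1})\ge r\|\tilde\bn\| .
\]
Since $\|Y_{t+1}\|\le r$, it follows that $(\bn-\tilde\bn)^\top D_{t+1}\ge0$. Taking the inner product of \eqref{Drec} with $D_{t+1}$ yields $\|D_{t+1}\|\le\|D_t\|$.
\end{proof}

\subsection{Proofs of the Upper Bounds}\label{sec:up}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Write $\eps=\eps_T(K)$ and $f^*=\min_Kf$. We have $2\le J\le2\ell$ and $\eta^{(J)}>\eps/2$. Work on the event of Lemma~\ref{lem:noise}, and let $r^{(j)}=C\sqrt{\eta^{(j)}\ell}\ge\sqrt\eps$ be its bound in stage $j$. Proposition~\ref{prop:mod} and \eqref{fix} give $\Lambda_K(r^{(j)})\le r^{(j)}\sqrt{T\eps}$. By Lemma~\ref{lem:stab}, throughout stage $j$,
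\begin{equation}\label{delta}
\|\bw_t-\tilde\bw_t\|\le\delta_j:=3r^{(j)}\sqrt{T\eps},\qquad\text{and}\qquad\frac{\delta_j^2}{\eta^{(j)}n}\le C\ell^2\eps .
\end{equation}

Let $\bc_j$ be the final noiseless iterate of stage $j$. Stage $j+1$ starts within $\delta_j$ of $\bc_j$. Lemma~\ref{lem:prox} therefore gives
\[
f(\bc_1)\le f^*+\frac{R^2}{2\eta^{(1)}n},\qquad f(\bc_{j+1})\le f(\bc_j)+\frac{\delta_j^2}{2\eta^{(j+1)}n}.
\]
Hence $\bc:=\bc_{J-1}$ satisfies $f(\bc)-f^*\le\mathcal E:=C(\ell^4/T+\ell^3\eps)$.

Now consider the last stage, with $\eta=\eta^{(J)}$. Summing \eqref{prox} gives $\|\tilde\bw_t-\bc\|^2\le\delta_{J-1}^2+2\eta n\mathcal E$. With \eqref{delta}, this shows that $\|\bw_t-\bc\|\le D:=C\sqrt{\eta n\mathcal E}$ throughout the stage. Convexity of $f$ and nonexpansiveness of $\Pi_K$ give
\[
\sum_t\big(f(\bw_t)-f(\bc)\big)\le\frac{D^2}{2\eta}+C\eta n+\sum_t\xi_t^\top(\bc-\bw_t).
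\]
The point $\bc$ is determined before the stage begins. Apply Lemma~\ref{lem:freedman} to the martingale differences $(\xi_t-\E_t\xi_t)^\top(\bc-\bw_t)\I_{[\|\bw_t-\bc\|\le D]}$. Their sum is at most $CD\sqrt{n\ell}$ with probability $1-T^{-2}$. The stage begins after time $n$, so \eqref{bias} bounds the contribution of the conditional means by $CD\sqrt{n\ell}$ as well. Dividing by $n$ and using $\eta\ell\le\mathcal E$, we obtain
\[
f(\bar\bw)-f^*\le C\big(\mathcal E+\eta+\sqrt{\eta\ell\mathcal E}\big)\le C\mathcal E .
\]
Finally, $\mathcal E\le C\ell^3\eps$ because $\eps\ge cT^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Let $\bw^*$ be a minimizer with $\|\bw^*\|\le R$. Run SPAUC on the centered ball of radius $2R+2$, and work on the event of Lemma~\ref{lem:noise}. As long as no projection has been active, the point to be projected at step $t$ of a stage is $\bw^*+(I-\eta H)^t(\bw_1-\bw^*)+Y_{t+1}$, in local numbering. Its distance to $\bw^*$ is at most $R+\sum_jr^{(j)}\le R+C/\ell\le R+1$. By induction no projection is ever active, for either the noisy or the noiseless iterates. The run therefore agrees with the unprojected one, and $\bw_t-\tilde\bw_t=Y_t$. So \eqref{delta} holds with $\eps=1/T$, and the preceding proof gives the bound $C\mathcal E\le C\ell^4/T$.
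\end{proof}

\subsection{Confinement of the Iterates}\label{sec:conf}

Both lower bounds follow a slow coordinate $\Phi_t$, which measures progress, and a fast coordinate $s_t$, which measures depth below a wall. We first show that a large total step size forces a proportional amount of reflection at the wall. For $r>0$ define
\[
\chi_r(s)=2s+r-\sqrt{s^2+r^2},\qquad s\in\R .
\]
This function is concave in $s$ and nondecreasing in $r$. It satisfies $\chi_r(0)=0$ and $1\le\chi_r'\le3$. In this subsection, constants depend only on a parameter $B\ge1$.

\begin{lemma}\label{lem:drift}
Let $r>0$, $s\ge0$ and $\eta\in[0,1]$. Let $G$ be a random variable such that
\begin{equation}\label{Gcond}
|G|\le B,\qquad\E G\le Br-\frac sB,\qquad\Pr\Big(|G|\ge\frac1B\Big)\ge\frac1B\ \text{ if }s+r\le\frac1B .
\end{equation}
Then $\E\chi_r(s+\eta G)\le\chi_r(s)-\eta(s+r)/(2B)+Cr^3$.
\end{lemma}
\begin{proof}
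Let $\Gamma(\tau)=\chi_r(s)+\chi_r'(s)\tau-\chi_r(s+\tau)\ge0$. Since $1\le\chi_r'(s)\le2$,
\[
\E\chi_r(s+\eta G)-\chi_r(s)+\frac{\eta(s+r)}{2B}\le\eta\Big(\frac{5Br}2-\frac s{2B}\Big)-\E\Gamma(\eta G).
\]
The right side is nonpositive if $s\ge5B^2r$. It is at most $Cr^3$ if $r$ exceeds a fixed small constant.

In the remaining case we have $s+r\le1/B$, and $-\chi_r''(a)=r^2(a^2+r^2)^{-3/2}\ge c/r$ for $|a-s|\le r$. Hence $\Gamma(\tau)\ge c\min\{|\tau|,\tau^2/r\}$. By \eqref{Gcond}, the right side is at most $3B\eta r-c\min\{\eta,\eta^2/r\}$. For $\eta\ge r$ this is nonpositive, since $r$ is small. For $\eta<r$ it is at most $Cr^3$, by maximizing over $\eta$.
\end{proof}

\begin{lemma}\label{lem:conf}
Let $\theta,\gamma,L>0$ and $r_1\ge\dots\ge r_{T+1}>0$ be deterministic. Let the decreasing events $\G_t$ and the variables $\Phi_t$, $s_t$ and $\eta_t\in[0,1]$ be $\F_{t-1}$-measurable, with $\Phi_1\le0$. Let $G_t$ and $N_t\ge0$ be $\F_t$-measurable. Suppose that the following hold on $\G_t$ for each $t\le T$.
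\begin{enumerate}
\item[(a)] If $\Phi_{t+1}>0$, then $\Phi_{t+1}\le\Phi_t+B\gamma$ and $0\le s_{t+1}\le B$.
\item[(b)] If $0<\Phi_t\le L$, then conditionally on $\F_{t-1}$ the variable $G_t$ satisfies \eqref{Gcond} with $(s,r)=(s_t,r_t)$.
\item[(c)] If $0<\Phi_t\le L$ and $\Phi_{t+1}>0$, then
\[
s_{t+1}\le s_t+\eta_tG_t+N_t,\qquad\Phi_{t+1}\le\Phi_t+B\gamma\eta_t(s_t+r_t)-\theta N_t .
\]
\end{enumerate}
Put $M=\ell+\sum_{t\le T}r_t^3$. If $\gamma\le c\min\{\theta,L/M\}$ for a small enough $c=c(B)$, then
\[
\Pr\Big(\G_T\cap\Big\{\max_{t\le T+1}\Phi_t>L/2\Big\}\Big)\le T^{-2}.
\]
\end{lemma}
\begin{proof}
Let $I_t=\G_t\cap\{0<\Phi_t\le L\}$. On $I_t$ we have $s_t\in[0,B]$, by (a) at time $t-1$. The function $\Psi_t=1+3B+\chi_{r_t}$ takes values in $[1,10B]$ on $[-B,2B]$. Put $Q_t=1$ outside $I_t$, and on $I_t$ put
\[
Q_t=\frac{\Psi_t(s_t+\eta_tG_t)}{\Psi_t(s_t)}\exp\Big(\frac{\eta_t(s_t+r_t)}{20B^2}-Cr_t^3\Big).
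\]
Lemma~\ref{lem:drift} and $1+a\le e^a$ give $\E_tQ_t\le1$. By Markov's inequality and a union bound, with probability at least $1-T^{-2}$ we have $\prod_{t=j}^kQ_t\le T^4$ for all $j\le k\le T$.

Suppose that this event and $\G_T$ hold, and that $k+1$ is the first index with $\Phi_{k+1}>L/2$. Let $j$ be the least index such that $\Phi_j,\dots,\Phi_{k+1}$ are all positive. By (a), $\Phi_j\le B\gamma\le L/2$. Hence $j\le k$ and $I_j,\dots,I_k$ all hold. For $j\le t\le k$, condition (c) and the properties of $\chi$ give
\[
\Psi_{t+1}(s_{t+1})\le\Psi_t(s_t+\eta_tG_t)+3N_t\le\Psi_t(s_t+\eta_tG_t)\,e^{3N_t}.
\]
The ratios in $\prod_{t=j}^kQ_t$ therefore have product at least $(10B)^{-1}\exp(-3\sum_{t=j}^kN_t)$. Taking logarithms, we get
\[
\sum_{t=j}^k\eta_t(s_t+r_t)\le C\Big(M+\sum_{t=j}^kN_t\Big).
\]
Summing the second inequality in (c) now yields
\[
\Phi_{k+1}\le B\gamma+CB\gamma M+(CB\gamma-\theta)\sum_{t=j}^kN_t\le L/2 ,
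\]
which is a contradiction.
\end{proof}

Our two hard distributions have a common form. The positive inputs take two equally likely values, both orthogonal to a vector $\be$ with $\|\be\|\le2$. The negative inputs are $\pm\gamma\bmm$ with equal probability, where $\|\bmm\|=1$. Direct computation gives
\begin{gather}
f(\bw)=\bar p\,\big(\E[(1-\bw^\top x)^2\mid y=1]+\gamma^2(\bmm^\top\bw)^2\big),\label{hardf}\\
\bg_t=2(1-p_t)(x_t-u_t)(x_t-u_t)^\top\bw_t\I_{[y_t=1]}-2p_t(1-p_t)(1-u_t^\top\bw_t)u_t+O(\gamma).\label{hardg}
\end{gather}
The only terms of $\bg_t$ that need not be orthogonal to $\be$ are $2p_t(x_t-v_t)(x_t-v_t)^\top\bw_t\I_{[y_t=-1]}$ and a bounded multiple of $v_t$. By Lemma~\ref{lem:approx}, on $\G_t$,
\begin{equation}\label{slow}
|\be^\top\bg_t|\le C\gamma\big(\gamma|\bmm^\top\bw_t|+\zeta_t\big)\le C\gamma .
\end{equation}

\subsection{Proofs for Constraints}\label{sec:low}

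\begin{proof}[Proof of Theorem~\ref{thm:low}]
All inputs will lie in $E$. If $\bw\in E$, then the orthogonal projection of $\Pi_K\bw$ onto $E$ lies in $K$ and is at least as close to $\bw$. Hence $\Pi_K\bw\in E$, the iterates stay in $E$, and we may assume that $K$ is planar. Put
\[
r=\sqrt\eps,\qquad\Lambda=\Lambda_K(r)=r^2\sqrt T,\qquad\theta=r/\Lambda .
\]
By Proposition~\ref{prop:mod}, $r\to0$ as $T\to\infty$, and $\Lambda\ge2\sqrt r$. Thus $\theta^2\le r/4$ and $Tr^3\ge4$.

\medskip\noindent\emph{Step 1: coordinates.}
Let $\ba_0,\bb_0$ attain the maximum that defines $\Lambda_K(r)$. Their midpoint is within $r/2$ of a supporting line, hence within $r/2$ of some $\ba\in\partial K$. Choose a unit vector $\nu\in N_K(\ba)$, and a unit vector $\tau\perp\nu$ with $\tau^\top\ba\ge0$. The numbers $\nu^\top(\ba-\ba_0)$ and $\nu^\top(\ba-\bb_0)$ are nonnegative and sum to at most $r$. So $|\tau^\top(\bb_0-\ba_0)|\ge\Lambda-r$, and one of $\ba_0,\bb_0$, which we call $\bb$, satisfies
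\[
0\le\nu^\top(\ba-\bb)\le r,\qquad\tau^\top(\bb-\ba)\ge\Lambda/2-r,\qquad\|\bb-\ba\|\le\Lambda .
\]
Define a slightly rotated orthonormal frame and the associated coordinates by
\[
\bh=\frac{\nu-\theta\tau}{\sqrt{1+\theta^2}},\quad\be=\frac{\tau+\theta\nu}{\sqrt{1+\theta^2}},\qquad s(\bw)=\bh^\top(\ba-\bw),\quad\Phi(\bw)=\be^\top(\bw-\ba).
\]
Since $\bh+\theta\be$ is a positive multiple of $\nu$,
\begin{equation}\label{ramp}
s(\bw)\ge\theta\,\Phi(\bw)\qquad\text{for all }\bw\in K .
\end{equation}
Assumption~\ref{ass} gives $\nu^\top\ba\ge2$. Consequently, for large $T$,
\[
\be^\top\ba\ge0,\qquad L:=\Phi(\bb)\in[\Lambda/4,\Lambda],\qquad0\le s(\bb)\le2r,\qquad\beta:=\bh^\top\bb\in[3/2,R].
\]

\medskip\noindent\emph{Step 2: the distribution.}
Let the positive inputs be $2\bh/(5\beta)$ and $6\bh/(5\beta)$. Let $\bmm$ be a unit vector orthogonal to $\bb$, and let
\[
\gamma=\frac{c_0\theta}{1+\ell/(Tr^3)},
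\]
where $c_0\le1$ is chosen below. By \eqref{hardf},
\begin{equation}\label{excess}
f(\bw)-f(\bb)=\bar p\Big(\frac4{5\beta^2}\big(\bh^\top(\bw-\bb)\big)^2+\gamma^2\big(\bmm^\top(\bw-\bb)\big)^2\Big).
\end{equation}
So $\bb\in K$ is a global minimizer. Since $|\det(\bh,\bmm)|=\beta/\|\bb\|\ge1/R$, the right side is at least $c\gamma^2\|\bw-\bb\|^2$ for $\bw$ in the plane.

\medskip\noindent\emph{Step 3: projections oppose progress.}
Write $\bw_{t+1}=\bw_t-\eta_t\bg_t-\bn$ with $\bn\in N_K(\bw_{t+1})$. Set
\[
\Phi_t=\Phi(\bw_t),\quad s_t=s(\bw_t),\quad G_t=\bh^\top\bg_t,\quad N_t=\max\{\bh^\top\bn,0\},\quad r_t=r+\zeta_t .
\]
We claim that on $\G_t$, whenever $\Phi_{t+1}>0$,
\begin{equation}\label{push}
\be^\top\bn\ge\theta N_t-C\gamma\eta_t\I_{[\bh^\top\bw_t<0]}.
\end{equation}
The positive inputs and $u_t$ are nonnegative multiples of $\bh$. Hence \eqref{hardg} gives
\begin{equation}\label{sign}
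G_t=k_t\,\bh^\top\bw_t-k_t'+O(\gamma)\qquad\text{with }0\le k_t\le3,\ k_t'\ge0 .
\end{equation}
There are three cases.
\begin{itemize}
\item Suppose that $\bh^\top\bn\ge0$. By \eqref{ramp}, $0\le\bn^\top(\bw_{t+1}-\ba)\le(\be^\top\bn-\theta N_t)\Phi_{t+1}$.
\item Suppose that $\bh^\top\bn<0$ and $\bh^\top\bw_t\ge0$. Then \eqref{sign} gives $\bh^\top\bw_{t+1}\ge-C\gamma\ge-2$. Since $-2\bh\in K$,
\[
0\le\bn^\top(\bw_{t+1}+2\bh)\le(\be^\top\bn)(\be^\top\bw_{t+1}).
\]
As $\be^\top\bw_{t+1}>\be^\top\ba\ge0$, we get $\be^\top\bn\ge0$.
\item Suppose that $\bh^\top\bn<0$ and $\bh^\top\bw_t<0$. Then $G_t\le C\gamma$ by \eqref{sign}. From $\bn^\top(\bw_{t+1}-\bw_t)\ge0$ and \eqref{slow} we get $\|\bn\|^2\le-\eta_t\bn^\top\bg_t\le C\gamma\eta_t\|\bn\|$.
\end{itemize}
In each case \eqref{push} follows.

\medskip\noindent\emph{Step 4: confinement.}
We check the hypotheses of Lemma~\ref{lem:conf}. We have $\Phi_1=-\be^\top\ba\le0$ and
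\[
\Phi_{t+1}=\Phi_t-\eta_t\be^\top\bg_t-\be^\top\bn,\qquad s_{t+1}=s_t+\eta_tG_t+\bh^\top\bn .
\]
Condition (a) follows from \eqref{slow}, \eqref{ramp} and \eqref{push}.

For (c), let $0<\Phi_t\le L$. Then $|\bmm^\top\bw_t|\le\|\bw_t-\bb\|\le L+s_t+2r$, and $\gamma L\le r$. So \eqref{slow} gives $|\be^\top\bg_t|\le C\gamma(s_t+r_t)$. Moreover, $\bh^\top\bw_t<0$ implies $s_t\ge\beta\ge1$, so the error term in \eqref{push} is at most $C\gamma\eta_ts_t$.

For (b), combine \eqref{bias} and \eqref{excess} to get
\[
\E_tG_t=\frac{8\bar p}{5\beta^2}\big(s(\bb)-s_t\big)+O(\gamma^2+\zeta_t)\le Cr_t-cs_t .
\]
If $y_t=-1$, which has probability $1-p$, then \eqref{plug} and \eqref{hardg} give
\[
G_t=-\frac{8\bar p}{25\beta}+O(s_t+r_t+\gamma).
\]
Since $\gamma\le\theta\to0$, conditions (a)--(c) hold with a constant $B$ that does not depend on $c_0$.

Finally, $M\le C(Tr^3+\ell)$ and $Tr^3=\Lambda/\theta$. So $\gamma\le c\min\{\theta,L/M\}$ if $c_0$ is small. With probability at least $1-2T^{-2}$, all iterates then satisfy $\Phi\le L/2$, and so does every $\bw$ in their convex hull. Such a $\bw$ has $\|\bw-\bb\|\ge\Lambda/8$. Its excess risk is at least $c\gamma^2\Lambda^2$, which is the stated bound.
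\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Parts 1 and 3 follow from Theorems~\ref{thm:up} and~\ref{thm:low} and Proposition~\ref{prop:mod}. For Part 2, a coordinate plane satisfies Assumption~\ref{ass}. It remains to estimate $\Lambda_K(r)$ for small $r$, for the $\ell_q$-ball of radius $R_0$ in any dimension at least two.

If $q\in\{1,\infty\}$, then $\partial K$ contains a segment, so $\Lambda_K(r)\asymp1$. Otherwise put $q'=\max\{q,2\}$. Uniform convexity of $\ell_q$ \citep{Hanner} gives $\|(\ba+\bb)/2\|_q\le R_0(1-c\|\ba-\bb\|^{q'})$ for $\ba,\bb\in K$. For a unit vector $\nu\in N_K(\ba)$, this implies
\[
\nu^\top(\ba-\bb)\ge2c\,(\nu^\top\ba)\|\ba-\bb\|^{q'} .
\]
Since $\nu^\top\ba$ is at least the inradius of $K$, we get $\Lambda_K(r)\le Cr^{1/q'}$. For $q\le2$, the reverse inequality is in Proposition~\ref{prop:mod}. For $q>2$, take $\ba=(R_0,0,\dots,0)$ and $\bb=(R_0-r,(R_0^q-(R_0-r)^q)^{1/q},0,\dots,0)$. Solving \eqref{fix} gives $\eps_T\asymp T^{-q'/(2q'-1)}$.
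\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Here $H=2\E xx^\top$, the gradient is unbiased, and $\E_t(\bq_i^\top\bg_t)^2\le C\sigma_i^2$. So \eqref{bias} always holds, and the proofs of the upper bounds are unchanged.

For the lower bound, use the same inputs with $p=1/2$. Give response $1$ to the positive inputs and response $0$ to the negative ones. Then \eqref{hardf} holds with $\bar p$ replaced by $1/2$, and \eqref{slow} and \eqref{sign} are immediate. The only other property of $\bg_t$ that was used is the lower bound on $|G_t|$ in Step 4. It now holds on the event $x_t=2\bh/(5\beta)$, where $G_t=-12/(25\beta)+O(s_t+r)$.
\end{proof}

\subsection{Proof for the $\ell_1$ Penalty}\label{sec:l1}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Put $\theta=T^{-1/4}$, $\gamma=c_0\theta$ with $c_0\le1$, $\lambda'=\lambda/(2\bar p)$, $\omega=\lambda'+\theta$ and $\alpha=1/4+\omega^2$. We take $\lambda_0$ small and then $T$ large. Terms $o(1)$ tend to zero as $T\to\infty$, uniformly in $t$, $c_0$ and the step sizes.

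\medskip\noindent\emph{Step 1: the distribution.}
Let
\[
\bh_1=(1-\theta,1+\theta,0),\quad\bh_2=(\theta,-\theta,1),\quad\be=(1+\theta,-1+\theta,-2\theta),\quad\bmm=(0,1,0).
\]
Then $\be$ is orthogonal to $\bh_1$ and $\bh_2$, and $\bh_1+\bh_2=\one:=(1,1,1)$. Let the positive inputs be $(\frac12\mp\omega)\bh_1+(\omega\pm\frac12)\bh_2$. They have norm less than $1$. Expanding \eqref{hardf} gives
\[
f(\bw)+\lambda\one^\top\bw=\text{const}+\bar p\big[\alpha(\bh_1^\top\bw-A)^2+\alpha(\bh_2^\top\bw-S)^2+\gamma^2(\bmm^\top\bw)^2\big],
\]
where $A=(\frac12-\lambda')/\alpha$ and $S=\theta/\alpha$. The bracket vanishes at
\[
\bb=\Big(\frac A{1-\theta},\ 0,\ S-\frac{\theta A}{1-\theta}\Big).
\]
This point has nonnegative coordinates, and $\be^\top\bb\ge3/2$ because $A$ is close to $2$. We have $\|\bw\|_1\ge\one^\top\bw$, with equality at $\bb$. Also $\bh_1,\bh_2,\bmm$ are uniformly linearly independent. Therefore
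\begin{equation}\label{growth}
\phi(\bw)-\phi(\bb)\ge c\gamma^2\|\bw-\bb\|^2\qquad\text{for all }\bw\in\R^3 .
\end{equation}

\medskip\noindent\emph{Step 2: boundedness.}
While $p_t=0$, the iterates remain at $0$. Once $p_t>0$, compare with $\bw^\circ=(1,1,0)$, which gives the positive inputs the scores $1\mp2\omega$. Then
\[
\hat F_t(\bw^\circ;z_t)\le16\omega^2+4\gamma^2+(2\omega+\gamma)^2/4\le\lambda,\qquad\Omega(\bw^\circ)=2\lambda .
\]
By \eqref{prox}, either $\|\bw_{t+1}\|_1\le3$ or $\|\bw_{t+1}-\bw^\circ\|\le\|\bw_t-\bw^\circ\|$. By induction, $\|\bw_t-\bw^\circ\|\le5$ and $\|\bw_t\|\le7$ for all $t$.

\medskip\noindent\emph{Step 3: the initial phase.}
Write $\bw_t=(w_{t,1},w_{t,2},w_{t,3})$, $a_t=(w_{t,1}+w_{t,2})/2$ and $t_0=\lceil T^{1/8}\rceil$. For $t\ge t_0$ we have $\zeta_t=o(1)$. On $\G_t$, formula \eqref{hardg} then reads
\begin{equation}\label{g1}
\bg_t=2(1-p)\Big(\frac{w_{t,3}}2-2\lambda'a_t\Big)\I_{[y_t=1]}\Big(-\lambda',-\lambda',\frac12\Big)-2\bar p\,(1-a_t-\lambda'w_{t,3})\Big(\frac12,\frac12,\lambda'\Big)+o(1).
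\end{equation}
Soft thresholding moves each coordinate by at most $\eta_t\lambda$. Hence, for small $\lambda_0$,
\[
|a_{t+1}-1|\le(1-\eta_t\bar p)|a_t-1|+\eta_t\bar p/4 .
\]
After time $t_0$, the condition $|a_t-1|\le1/2$ is therefore reached within total step size $C$, and it then persists. Under this condition the third coordinate of \eqref{g1} is at most $kw_{t,3}+3\lambda/4$ for some $k\in[0,1]$. Consequently
\[
w_{t+1,3}\ge\min\big\{0,\ \min\{w_{t,3},0\}+\eta_t\lambda/4\big\}.
\]
So $w_{t,3}\ge0$ is reached within a further total step size $C$, and it also persists.

Until both conditions hold at some time $t\ge t_0$, the total step size is at most $t_0+C$. The first two coordinates of every input differ by $O(\theta)$, so the same is true of $\bg_t$. Soft thresholding is $1$-Lipschitz. Throughout this phase we thus have $|w_{t,1}-w_{t,2}|\le C\theta(t_0+C)=o(1)$, and hence $\be^\top\bw_t=o(1)$.

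Define $\Phi_t=\be^\top\bw_t-1/2$ and $s_t=\bh_2^\top\bw_t$. If $\Phi_t>0$, then $w_{t,1}>w_{t,2}$. We have therefore shown that on $\G_{t-1}$,
\begin{equation}\label{region}
\Phi_t>0\quad\Longrightarrow\quad t\ge t_0,\quad a_t\ge\tfrac12,\quad w_{t,3}\ge0,\quad w_{t,1}>0,\quad s_t\ge0 .
\end{equation}

\medskip\noindent\emph{Step 4: confinement.}
The optimality condition of \eqref{spauc} can be written as
\[
\bw_{t+1}=\bw_t-\eta_t(\bg_t+\lambda\one)+\bn,
\]
where $\bn=(n_1,n_2,n_3)\ge0$, and $n_i=0$ whenever $w_{t+1,i}>0$. Set $G_t=-\bh_2^\top(\bg_t+\lambda\one)$, $N_t=n_3$, $r_t=\theta+\zeta_t$ and $L=1$. On $\G_t$, if $\Phi_{t+1}>0$, then $n_1=0$ by \eqref{region}. In that case
\[
\be^\top\bn=-(1-\theta)n_2-2\theta n_3\le-\theta N_t,\qquad\bh_2^\top\bn=-\theta n_2+n_3\le N_t .
\]
Together with $\be^\top\one=0$, \eqref{slow} and \eqref{region}, this gives conditions (a) and (c) of Lemma~\ref{lem:conf}.

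For (b), let $\Phi_t>0$. Since $\bh_1^\top\bh_2=-2\theta^2$, Step 1 and \eqref{bias} give $\E_tG_t=-2\bar p\alpha s_t+O(r_t)$. If $y_t=-1$, then \eqref{g1} and \eqref{region} give
\[
G_t=-\lambda(a_t+\lambda'w_{t,3})+o(1)\le-\lambda/4 .
\]
So (a)--(c) hold with a constant $B$ that does not depend on $c_0$.

Finally, $M\le C(T\theta^3+\ell)\le C/\theta$, so the lemma applies when $c_0$ is small. With probability at least $1-2T^{-2}$, every $\bw$ in the convex hull of the iterates has $\be^\top\bw\le1$. Then $\|\bw-\bb\|\ge1/4$, and \eqref{growth} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

We determined the best worst-case rate of SPAUC, up to logarithmic factors, on planar convex bodies, on $\ell_q$-balls and with a small fixed $\ell_1$ penalty. Curvature of the constraint improves the exponent from $1/2$ to at most $2/3$, whereas the unprojected algorithm has exponent $1$. Avoiding a norm constraint, as \citet{LY} do, can therefore save a polynomial factor.

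Our lower bounds concern the proximal iteration, and they are not information-theoretic. The hard distributions depend on $T$, so the bounds are compatible with fast asymptotic rates for each fixed distribution. Three questions remain open. The first is whether Theorem~\ref{thm:up} is tight for every convex body in dimension $d\ge3$. The second is the exact dependence on $d$ and $\log T$. The third is whether momentum or preconditioning changes the exponents.

\appendix
\section{Lemmas}

The first lemma is the Bernstein inequality for martingales of \citet{Freedman}.

\begin{lemma}\label{lem:freedman}
Let $X_1,\dots,X_n$ be martingale differences with $|X_k|\le b$, whose conditional variances sum to at most $V$ almost surely. For every $a>0$, with probability at least $1-2e^{-a}$,
\[
\Big|\sum_kX_k\Big|\le\sqrt{2Va}+ba .
\]
\end{lemma}

The second is the basic inequality for proximal gradient steps \citep[Lemma~2.3]{BT}. Its last assertion follows by summing \eqref{prox}, since the choice $\bc=\bw$ shows that the objective values do not increase.

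\begin{lemma}\label{lem:prox}
Let $F$ be convex with a $\beta$-Lipschitz gradient, let $\Omega$ be proper, closed and convex, and let $0<\eta\le1/\beta$. Let $\bw^+$ minimize $\eta\Omega(\cdot)+\frac12\|\cdot-\bw+\eta\nabla F(\bw)\|^2$. Then for every $\bc$,
\begin{equation}\label{prox}
2\eta\big[(F+\Omega)(\bw^+)-(F+\Omega)(\bc)\big]\le\|\bw-\bc\|^2-\|\bw^+-\bc\|^2 .
\end{equation}
After $n$ such steps from $\bw$, the objective value is at most $(F+\Omega)(\bc)+\|\bw-\bc\|^2/(2\eta n)$.
\end{lemma}

\end{document}
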